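# Optimality of the Rate $n^{q/(2q+1)}$ for Trajectories of Weak Taylor Schemes of Degenerate Ergodic Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the order $q$ ergodic Central Limit Theorem of Pagès and Rey can be improved by changing the steps and the estimator. We consider smooth, mean reverting, possibly degenerate diffusions with generator $A$ and unique invariant distribution $\nu$, and test functions $g=\nu(g)+Af$ with $f$ smooth. The diffusion is simulated by the weak Taylor scheme of order $q$ with Gaussian increments; the schemes of Euler and Talay are covered. A procedure spends $n$ bounded, adaptively chosen steps on trajectories issued from a given point, with fresh noise at each step. It has no other access to the coefficients, and it returns any function of these trajectories.

We construct families with uniformly bounded derivatives on which every procedure has worst case error at least of order $n^{-q/(2q+1)}$. We find the sharp constant for one-sided error probabilities when $|\sigma^T\nabla f|$ is constant, and in general in the limit of high confidence. The plain average attains it. The lower bound on the rate also holds for trajectories sharing a Brownian motion on deterministic grids, hence for Richardson-Romberg and multilevel methods. Finally, one procedure has error $o(n^{-q/(2q+1)})$ in probability on each fixed problem, but no procedure achieves a prescribed faster rate on all of them.

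## 1 Introduction

In this paper, we prove lower bounds for the computation of the invariant distribution $\nu$ of a diffusion $(X_t)_{t\ge0}$ from the trajectories of a numerical scheme. The starting point is the Central Limit Theorem (CLT) of Bhattacharya [3]: if $g-\nu(g)=Af$, where $A$ is the generator, the average of $g(X_t)$ over $[0,T]$ has an error of order $T^{-1/2}$. In a simulation, this average becomes

$$\nu_n^\eta(g)=\frac1{H_n}\sum_{k=1}^n\eta_k\,g(\overline X_{k-1}),\qquad H_n=\sum_{k=1}^n\eta_k, \tag{1}$$

where $\overline X$ is a scheme with steps $(\gamma_k)$. Lamberton and Pagès [12] obtained a CLT with rate $n^{1/3}$ for the Euler scheme. Pagès and Rey [16] obtained the rate $n^{q/(2q+1)}$ in an abstract setting for schemes of weak order $q$, and in particular $n^{2/5}$ for the scheme of Talay [17]. These rates result from balancing the bias and the variance of one particular estimator.

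Other estimators can be much faster. Following Talay and Tubaro [18], one may combine several step sizes so as to cancel the bias. With the Euler scheme alone, this gives the rate $n^{2/5}$ in [13], and every rate $n^{R/(2R+1)}$ in the multilevel method of Pagès and Panloup [15]. For contractive diffusions, multilevel methods reach $n^{1/2}$ [6]. This suggests that the order of the scheme is not a real obstacle, at least for smooth data.

However, these accelerations rely on further Poisson equations, or on contraction. The theorem of [16] needs only the equation $g-\nu(g)=Af$, and it allows degenerate noise. We show that, in this generality, its rate cannot be improved by any processing of the trajectories, even for $\mathcal C^\infty$ data.

More precisely, we fix the weak Taylor scheme of order $q$ with Gaussian increments, and we allow any number of trajectories issued from the initial point. The steps are bounded but may be adaptive and non-monotone. The estimator is any function of the simulated positions. Theorem 2.1 gives the worst case rate $n^{q/(2q+1)}$ over families with uniform bounds. It also gives the constant, exactly when $|\sigma^T\nabla f|$ is constant and otherwise at high confidence levels. In that sense, the suitably tuned algorithms of [16] are within a factor $1.101$ of optimal for the Euler scheme, and within $1.051$ for Talay's scheme. The bound on the rate extends to trajectories coupled through a common Brownian motion on deterministic grids. Theorem 2.2 treats a fixed problem: the error can always be made $o(n^{-q/(2q+1)})$, but the gain can be arbitrarily slow.

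The examples rest on one mechanism. A slow coordinate moves at speed $\epsilon$ towards the support of $\nu$. It is attached to an oscillator in such a way that every step of size $\gamma$ pushes it back by about $\gamma^{q+1}$. Whatever the steps, $n$ of them can keep it near the support of $\nu$ only for a time $O(n\epsilon^{1/q})$. In that region we hide a drift of size $\epsilon$, which changes $\nu(g)$ by $\epsilon$. It cannot be detected unless $\epsilon^2\cdot n\epsilon^{1/q}$ is at least of order one. All derivatives of the coefficients and of $f$ remain bounded as $\epsilon\to0$.

We know of no earlier lower bound covering all steps and all estimators in this setting. Lam, Zhang and Zhang [11] study independent biased replications and show that weighted estimators can beat the sample average. They let $n\to\infty$ before taking the worst case, as in our Theorem 2.2 A. Arbitrarily slow convergence for smooth equations on a finite horizon appears in [8, 9], where it comes from unbounded derivatives.

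Several of our tools are classical. The upper bound follows the Poisson equation method of [12, 16] and, for constant steps, of Mattingly, Stuart and Tretyakov [14]. The numerical drift of conserved quantities is a familiar phenomenon [7]. The use of a hardest two-point problem, and its exactness for one-sided errors, come from Donoho [4] and from Armstrong and Kolesár [2]. Passing from many hard problems to a single one by randomization is standard, see for instance [1].

Section 2 contains the framework and the results. The upper bounds are proved in Section 3. Section 4 develops a general construction for lower bounds, which is applied in Section 5.

## 2 Optimal rates - Framework and main results

### 2.1 Presentation of the framework

#### 2.1.1 Notations

We fix an integer $q\ge1$ and a maximal step $\overline\gamma>0$, and we set

$$r_n=n^{-q/(2q+1)}.$$

The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. Smooth means $\mathcal C^\infty$. We write $\|\cdot\|_{\mathcal C^m}$ for the largest supremum norm of the derivatives of orders $0,\dots,m$.

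We consider the equation $dX_t=b(X_t)dt+\sigma(X_t)dW_t$ on $\mathbb R^d$, where $W$ is an $N$-dimensional Brownian motion. Its generator is $A$, and

$$T_\gamma=\sum_{i=0}^q\frac{\gamma^i}{i!}A^i .$$

#### 2.1.2 Construction of the schemes

Let $L^0=A$, $L^j=\langle\sigma_j,\nabla\rangle$ for $1\le j\le N$, and $W^0_t=t$. For a word $\mathbf j=(j_1,\dots,j_l)$, put

$$L^{\mathbf j}=L^{j_1}\cdots L^{j_l},\qquad I_{\mathbf j}=\int_{0<t_1<\dots<t_l<\gamma}dW^{j_1}_{t_1}\cdots dW^{j_l}_{t_l}.$$

One step of size $\gamma$ of the weak Taylor scheme of order $q$ is

$$x\longmapsto x+\sum_{1\le|\mathbf j|\le q}L^{\mathbf j}\mathrm{id}(x)\,I_{\mathbf j}. \tag{2}$$

For $q=1$, this is the Euler scheme. For $q=2$, all our results also hold for Talay's scheme with Gaussian increments. In that scheme, $I_{(0,j)}$ and $I_{(j,0)}$ are replaced by $\gamma W^j_\gamma/2$, and the Lévy areas are replaced by independent symmetric signs times $\gamma/2$. The transition kernel is denoted by $Q_\gamma$.

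#### 2.1.3 Assumptions on the diffusions

A *problem* consists of smooth coefficients $b,\sigma$, a point $x_0$ and a function $g$. We require that the diffusion has a unique invariant distribution $\nu$, and that $g=\nu(g)+Af$ for a specified smooth $f$ with $f(0)=0$. We also require that, for some finite constants $K,K_1,K_2,\dots$,

$$\mathcal H\quad\equiv\quad\begin{cases}\|D^mb\|_\infty+\|D^m\sigma\|_\infty+\|D^mf\|_\infty\le K_m\quad(m\ge1),\\ |x_0|+\|\sigma\|_\infty\le K,\qquad |L^{\mathbf j}\mathrm{id}(x)|\le K(1+|x|)\quad(1\le|\mathbf j|\le q),\\ \langle x,b(x)\rangle\le K-|x|^2/K.\end{cases}$$

A family of problems is *bounded* if $d$, $N$ and these constants are common to all its members.

The schemes above satisfy $Q_\gamma\phi(x)=T_\gamma\phi(x)+O(\gamma^{q+1})$ for every smooth $\phi$ whose derivatives have polynomial growth (see [10, Chapter 14] and [17]). By Brownian scaling, their increments are, in law, polynomials in $\sqrt\gamma$ whose coefficients have all moments. Taylor's formula in $\sqrt\gamma$ therefore gives

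$$Q_\gamma\phi=T_\gamma\phi-\gamma^{q+1}\mathfrak M_q\phi+O(\gamma^{q+3/2}), \tag{3}$$

which defines a differential operator $\mathfrak M_q$. The remainder has polynomial growth in $x$, uniformly on bounded families. The sizes of the bias and of the noise are measured by

$$\mathcal B(M,\Sigma)\quad\equiv\quad\|\mathfrak M_qf\|_\infty\le M\quad\text{and}\quad\|\sigma^T\nabla f\|_\infty\le\Sigma .$$

#### 2.1.4 Procedures

A *procedure with $n$ steps* runs trajectories of the scheme, all issued from $x_0$. At each of at most $n$ stages, it selects a trajectory, possibly a new one, and a step in $(0,\overline\gamma]$. It then advances this trajectory with fresh noise. Its choices and its output $\hat\nu$ are measurable functions of the positions seen so far and of an independent random variable. These functions may depend on $g$ and on the family under study. The procedure has no other access to $b$, $\sigma$, $f$ or the noise.

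A *coupled procedure with $n$ steps* runs trajectories from $x_0$ on deterministic time grids of mesh at most $\overline\gamma$, with at most $n$ steps in total. Each trajectory is driven by one of several independent Brownian motions, and any number of trajectories may share the same one. The output is any measurable function of the positions. This covers Richardson-Romberg and multilevel estimators with the usual synchronous coupling.

A procedure has *accuracy $r$ at level $\alpha$* on a family $\mathcal F$ if, for every problem in $\mathcal F$,

$$\mathbb P(\hat\nu\ge\nu(g)+r)\le\alpha\qquad\text{and}\qquad\mathbb P(\hat\nu\le\nu(g)-r)\le\alpha .$$

We denote by $e_n(\mathcal F,\alpha)$ the infimum of the accuracies of procedures with $n$ steps. The same quantity for coupled procedures is $e_n^{\rm c}(\mathcal F,\alpha)$.

### 2.2 Presentation of the main results

Define

$$\mathfrak c(z)=\min_{c>0}\Big(Mc^q+\frac{z\Sigma}{\sqrt c}\Big)=(2q+1)\,M^{\frac1{2q+1}}\Big(\frac{z\Sigma}{2q}\Big)^{\frac{2q}{2q+1}},\qquad \kappa_q=\Big(2\Big(\frac{2q}{2q+1}\Big)^q\Big)^{\frac1{2q+1}}.$$

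**Theorem 2.1.** *Let $\alpha\in(0,1/2)$ and $M,\Sigma>0$.*

**A.** *Let $\mathcal F$ be a bounded family satisfying $\mathcal B(M,\Sigma)$. Put $z=z_\alpha$ if $|\sigma^T\nabla f|\equiv\Sigma$ for all its members, and $z=z_{\alpha/2}$ otherwise. Then*

$$\limsup_{n\to\infty}\,e_n(\mathcal F,\alpha)/r_n\le\mathfrak c(z).$$

*This bound is achieved by the plain average with a constant step $cn^{-1/(2q+1)}$, for a suitable $c$. With decreasing steps $\gamma_k=\overline\gamma\wedge c'k^{-1/(2q+1)}$ and a suitable $c'$, the estimator (1) has accuracy $(\kappa_q\mathfrak c(z)+o(1))r_n$, both for $\eta_k=\gamma_k$ and for $\eta_k=(\gamma_{k-1}+\gamma_k)/2$ (with $\gamma_0=0$).*

**B.** *For every $t<\mathfrak c(z_\alpha)$, there is a bounded family $\mathcal F$, with $d=6$ and $N=1$, satisfying $\mathcal B(M,\Sigma)$ and $|\sigma^T\nabla f|\equiv\Sigma$, such that*

$$\liminf_{n\to\infty}\,e_n(\mathcal F,\alpha)/r_n\ge t.$$

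**C.** *There is a bounded family $\mathcal F$, with $d=6$ and $N=1$, such that*

$$\liminf_{n\to\infty}\,e^{\rm c}_n(\mathcal F,\alpha)/r_n>0.$$

**Remark 2.1.** For families with $|\sigma^T\nabla f|\equiv\Sigma$, the best constant valid for all bounded families is thus exactly $\mathfrak c(z_\alpha)$. Without this restriction it lies between $\mathfrak c(z_\alpha)$ and $\mathfrak c(z_{\alpha/2})$, whose ratio tends to $1$ as $\alpha\to0$. The two weight sequences in point A are those of [16] for $q=1$ and $q=2$. The corresponding factors are $\kappa_1=(4/3)^{1/3}<1.101$ and $\kappa_2=(32/25)^{1/5}<1.051$.

In Theorem 2.1, the hardest problem depends on $n$. In the next result it does not. By a sequence of procedures $(\hat\nu_n)$, we mean one whose $n$-th term has $n$ steps.

**Theorem 2.2.**

**A.** *There is a sequence of procedures such that, for every problem, $(\hat\nu_n-\nu(g))/r_n\to0$ in probability.*

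**B.** *Let $(\tau_n)$ be any positive sequence tending to $0$. There are a bounded family $\mathcal F$, with $d=6$ and $N=1$, and integers $n_j\to\infty$, with the following property. For every sequence of procedures, some problem in $\mathcal F$ satisfies*

$$\frac{|\hat\nu_{n_j}-\nu(g)|}{\tau_{n_j}\,r_{n_j}}\longrightarrow+\infty\qquad\text{in probability.}$$

**Remark 2.2.** In [16], derivatives of $f$ are required to vanish at infinity. The lower bounds of order $r_n$ in Theorem 2.1 persist with $f\in\mathcal C_c^\infty$, for procedures which read $g$ only at the visited points.

Indeed, let $f^R=f\,\vartheta(\cdot/R)$ and $g^R=\nu(g)+Af^R$, where $R\ge1$ and $\vartheta\in\mathcal C_c^\infty$ equals $1$ on the unit ball. These problems still form a bounded family, although $\mathcal B(M,\Sigma)$ may be lost. The runs with $g^R$ and with $g$ coincide until a trajectory leaves the ball of radius $R$. Letting $R\to\infty$ with $n$ fixed, any accuracy achieved for all the $g^R$ is achieved for $g$. For $q\le2$, the truncated problems meet the assumptions of [16, Section 3.3 and Theorem 4.1] on coefficients and test functions, with a quadratic Lyapunov function.

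## 3 Upper bounds - Empirical measures and extrapolation

### 3.1 Expansion of the error

Let $\Gamma_n=\gamma_1+\dots+\gamma_n$, and let $\Delta W_k$ be the Brownian increment used at step $k$.

**Proposition 3.1.** *Fix a bounded family and a sequence $u_k\to0$. Let $\gamma_1\ge\dots\ge\gamma_n$ be deterministic steps with $\gamma_k\le u_k\wedge\overline\gamma$. Then*

$$\Gamma_n\,\nu_n^\gamma(Af)=\sum_{k=1}^n\gamma_k^{q+1}\mathfrak M_qf(\overline X_{k-1})-\mathcal N_n+\mathcal R_n, \tag{4}$$

*where*

$$\mathcal N_n=\sum_{k=1}^n\langle\sigma^T\nabla f(\overline X_{k-1}),\Delta W_k\rangle,\qquad\|\mathcal R_n\|_2\le C\Big(1+\Big(\sum_{k\le n}\gamma_k^2\Big)^{1/2}+\sum_{k\le n}\gamma_k^{q+3/2}\Big).$$

*Moreover, $\mathbb E|\overline X_k|^{2p}\le C_p$ for all $k\le n$ and all integers $p\ge1$. The constants depend only on $q$, $\overline\gamma$, the family and $(u_k)$.*

*Proof.* **Step 1. Moments.** By $\mathcal H$, the increment $\Delta$ of a step from $x$ satisfies

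$$\mathbb E\Delta=\gamma b(x)+O(\gamma^2(1+|x|)),\qquad\|\Delta\|_{2p}\le C(\sqrt\gamma+\gamma|x|).$$

A second order expansion of $|x+\Delta|^{2p}$, the mean reversion and Young's inequality give

$$\mathbb E|x+\Delta|^{2p}\le(1-\gamma/K+C\gamma^2)|x|^{2p}+C\gamma .$$

Since $u_k\to0$, the moment bounds follow by induction.

**Step 2. Correction of $f$.** Let $P$ be the Taylor polynomial of degree $q$ at $0$ of $s\mapsto s/\sum_{i=1}^q(s^i/i!)$. Then $P(0)=1$ and $P(s)\sum_{i=1}^qs^i/i!=s+O(s^{q+2})$. For $f_\gamma=P(\gamma A)f$, formula (3) gives

$$Q_\gamma f_\gamma-f_\gamma=\gamma Af-\gamma^{q+1}\mathfrak M_qf+O(\gamma^{q+3/2}).$$

Up to an error $O(\gamma_k^{q+3/2})$ in $\mathrm L^2$, the quantity $(\gamma_kAf-\gamma_k^{q+1}\mathfrak M_qf)(\overline X_{k-1})$ is therefore equal to

$$\big[f_{\gamma_k}(\overline X_k)-f_{\gamma_k}(\overline X_{k-1})\big]-\big[f_{\gamma_k}(\overline X_k)-Q_{\gamma_k}f_{\gamma_k}(\overline X_{k-1})\big].$$

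By Abel summation, the sum of the first brackets has $\mathrm L^2$ norm $O(1+\sum_{k<n}|\gamma_k-\gamma_{k+1}|)=O(1)$. The second bracket is a martingale increment. By Taylor's formula, it differs from the $k$-th term of $\mathcal N_n$ by a martingale increment of $\mathrm L^2$ norm $O(\gamma_k)$. Summing over $k$ proves (4). ∎

### 3.2 Proof of Theorem 2.1 point A

For both step sequences, $\Gamma_n\asymp r_n^{-2}$ and $\|\mathcal R_n\|_2/\Gamma_n=o(r_n)$, uniformly on $\mathcal F$.

The variable $\mathcal N_n$ is the terminal value of a continuous martingale whose bracket is at most $\Sigma^2\Gamma_n$. By time change and the reflection principle, for $z'>0$,

$$\mathbb P\big(\pm\mathcal N_n\ge z'\Sigma\sqrt{\Gamma_n}\big)\le2(1-\Phi(z')).$$

If $|\sigma^T\nabla f|\equiv\Sigma$, then $\mathcal N_n$ is Gaussian and the factor $2$ disappears. Take $z'>z$ arbitrarily close to $z$, and apply Chebyshev's inequality to $\mathcal R_n$. This shows that $\nu_n^\gamma(g)$ has accuracy

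$$\frac M{\Gamma_n}\sum_{k\le n}\gamma_k^{q+1}+\frac{z\Sigma}{\sqrt{\Gamma_n}}+o(r_n).$$

For the constant step, this is $(Mc^q+z\Sigma c^{-1/2}+o(1))r_n$, and we optimize in $c$.

For the decreasing steps, $\Gamma_n\sim\frac{2q+1}{2q}n\gamma_n$ and $\sum_{k\le n}\gamma_k^{q+1}\sim2\gamma_n^q\Gamma_n$. So $M$ is replaced by $2M$ and $\Sigma^2$ by $\frac{2q}{2q+1}\Sigma^2$. This multiplies $\mathfrak c(z)$ by $\kappa_q$. Finally, the trapezoidal weights satisfy $\sum_k|\eta_k-\gamma_k|\le\overline\gamma$, so they change the estimator by $O(1/\Gamma_n)$ in $\mathrm L^2$. ∎

### 3.3 Proof of Theorem 2.2 point A

**Step 1. The procedure.** The function $\mathfrak M_qf$ is a polynomial in the derivatives of $b$, $\sigma$ and $f$, whose degree is bounded in terms of $q$. Hence there is $\ell=\ell(q)$ such that $|\mathfrak M_qf|+|\nabla\mathfrak M_qf|\le C(1+|x|)^\ell$ for every problem, with $C$ depending on the problem. Define

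$$\mathrm d(\nu',\nu'')=\sup\big\{|\nu'(\phi)-\nu''(\phi)|:\ \phi\in\mathcal C^1,\ |\phi(x)|+|\nabla\phi(x)|\le(1+|x|)^\ell\big\}.$$

For each $1\le j\le\log n$, run two trajectories of $\lfloor n/(4j^2)\rfloor$ steps, with constant steps $\gamma_{n,j}=j^6n^{-1/(2q+1)}$ and $2\gamma_{n,j}$. This uses fewer than $n$ steps, all admissible for large $n$. Let $\nu_{n,j}$ and $\nu'_{n,j}$ be the two empirical measures, and put

$$\hat\nu_{n,j}=\frac{2^q\nu_{n,j}(g)-\nu'_{n,j}(g)}{2^q-1},\qquad E_{n,j}=j^{6q}\,\mathrm d(\nu_{n,j},\nu'_{n,j})+\frac1j .$$

The output $\hat\nu_n$ is $\hat\nu_{n,j}$ for the first index $j$ minimizing $E_{n,j}$.

**Step 2. The error.** By (4), uniformly in $j\le\log n$,

$$\hat\nu_{n,j}-\nu(g)=\frac{2^qj^{6q}r_n}{2^q-1}(\nu_{n,j}-\nu'_{n,j})(\mathfrak M_qf)+r_nZ_{n,j},\qquad\|Z_{n,j}\|_2\le Cj^{-2}.$$

The variables $D_n=\max_jj|Z_{n,j}|$ satisfy $\mathbb ED_n^2\le C\sum_jj^{-2}$, and

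$$|\hat\nu_n-\nu(g)|\le r_n(C+D_n)\min_jE_{n,j}.$$

It remains to show that $\mathrm d(\nu_{n,j},\nu'_{n,j})\to0$ in probability for each fixed $j$.

**Step 3. Identification of the limit.** By the moment bounds, the laws of the random measures $\nu_{n,j}$ are tight. Proposition 3.1 applies with any $\phi\in\mathcal C_c^\infty$ in place of $f$, and gives $\nu_{n,j}(A\phi)\to0$ in $\mathrm L^2$. By separability, every limit in law almost surely annihilates all such $A\phi$. It is then invariant by Echeverría's theorem [5, Chapter 4, Theorem 9.17], so it equals $\nu$.

Thus $\nu_{n,j}\to\nu$ weakly, in probability. The moments of order $\ell+1$ and the Arzelà-Ascoli theorem give $\mathrm d(\nu_{n,j},\nu)\to0$ in probability. The same argument applies to $\nu'_{n,j}$. ∎

## 4 Lower bounds - A general approach

From now on, $W$ is one-dimensional and $\delta\in(0,1/2]$ is fixed. We also fix a smooth function $\varphi$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, is strictly increasing on $[0,1]$, and equals $e^{-1/t}$ for small $t>0$.

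### 4.1 An oscillator with a local error of constant sign

Let $\pi(w_1)=p(|w_1|)w_1$ for $w_1\in\mathbb C$. Here $p$ is smooth and constant near $0$, with $p\ge2$ on $[0,1/2]$ and $p(r)=1/r$ for $r\ge1/3$. Let $\chi:\mathbb C\to\mathbb R$ be smooth, supported in $\{|w_1|\le1/3\}$, with $\chi(0)=1$. On $\mathbb C^2=\mathbb R^4$, consider

$$dw_1=\big((\mathrm i-1)w_1+\pi(w_1)\big)dt+\chi(w_1)\,dW,\qquad dw_2=\big((2\mathrm i-1)w_2+\pi(w_1)^2\big)dt. \tag{5}$$

In the open set $U=\{|w_1|>1/3\}$, this equation has no noise. There, $\frac d{dt}|w_1|=1-|w_1|$ and $\frac d{dt}\pi(w_1)=\mathrm i\pi(w_1)$. Hence $U$ is forward invariant, and the Lipschitz function

$$\rho(w)=\big|w-(\pi(w_1),\pi(w_1)^2)\big|$$

satisfies $\rho(w(t))=e^{-t}\rho(w(0))$ in $U$. Solutions in $U$ therefore approach the cycle $\mathscr C=\{(e^{\mathrm it},e^{2\mathrm it}):t\in\mathbb R\}$, on which the motion is a rotation. For $0<a\le1/2$, the set $U_a=\{w\in U:\rho(w)\le a\}$ is a compact neighbourhood of $\mathscr C$.

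On $\{|w_1|\le1/2\}$, we have $A|w_1|^2\ge2|w_1|^2+\chi(w_1)^2$, which is bounded below by a positive constant. By Dynkin's formula, every solution enters $U$ almost surely.

From a point $w\in U$, a step of the scheme is the deterministic map $\overline w=T_\gamma\mathrm{id}(w)$.

**Lemma 4.1.** *There are $h\in\mathcal C_c^\infty(U)$, vanishing on $\mathscr C$, and $a,\gamma_*>0$, such that $\|\mathfrak M_qh\|_\infty\le1$ and, for all $w\in U_a$ and $\gamma\le\gamma_*$,*

$$\overline w\in U_a,\qquad h(\overline w)\le T_\gamma h(w)-(1-\delta)\gamma^{q+1}.$$

*Proof.* **Step 1.** We write $A^{q+1}w$ for $A^{q+1}\mathrm{id}(w)$. Locally uniformly in $U$,

$$\overline w=w(\gamma)-\frac{\gamma^{q+1}}{(q+1)!}A^{q+1}w+O(\gamma^{q+2}).$$

For smooth $h$, it follows that

$$h(\overline w)=T_\gamma h-\gamma^{q+1}\mathfrak M_qh+O(\gamma^{q+2}),\qquad\mathfrak M_qh=\frac{Dh\cdot A^{q+1}w-A^{q+1}h}{(q+1)!}. \tag{6}$$

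The number $\varkappa=(2\mathrm i)^{q+1}+2(-\mathrm i)^{q+1}$ is nonzero, because $2^{q+1}>2$. With $w_1^*$ the complex conjugate of $w_1$, set

$$h_0(w)=(q+1)!\ \mathrm{Re}\,\frac{w_2\,(w_1^*)^2-1}{\varkappa}.$$

This function vanishes on the invariant set $\mathscr C$, so $A^ih_0=O(\rho)$ on $U_{1/2}$ for every $i\ge0$. On $\mathscr C$ we have $A^{q+1}w=(\mathrm i^{q+1}w_1,(2\mathrm i)^{q+1}w_2)$. Hence $Dh_0\cdot A^{q+1}w=(q+1)!+O(\rho)$ on $U_{1/2}$.

**Step 2.** For $\lambda\ge1$, let $\chi_\lambda=\varphi(-1-\lambda^{-1}\log\rho)$ in $U$, and $\chi_\lambda=0$ elsewhere. This function is smooth, equals $1$ near $\mathscr C$, and is supported in $U_{e^{-\lambda}}$. It satisfies $|\nabla\chi_\lambda|\le C/(\lambda\rho)$. Since $A\log\rho=-1$, the functions $A^i\chi_\lambda$ are bounded uniformly in $\lambda$. By (6) and the Leibniz rule,

$$\mathfrak M_q(\chi_\lambda h_0)=\chi_\lambda+O(1/\lambda)\ \text{ uniformly},\qquad\mathfrak M_q(\chi_\lambda h_0)=1\ \text{ on }\mathscr C.$$

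Take $h=\chi_\lambda h_0/\|\mathfrak M_q(\chi_\lambda h_0)\|_\infty$. For $\lambda$ large and then $a$ small, $\mathfrak M_qh\ge1-\delta/2$ on $U_a$. The inequality for $h(\overline w)$ follows from (6) when $\gamma$ is small.

Finally, for $w\in U_a$ and $\gamma$ small, we have $\overline w\in U$ and $\rho(\overline w)\le e^{-\gamma}a+C\gamma^{q+1}\le a$. ∎

### 4.2 Construction of the diffusions

Let $\beta,\mu,s,F$ be smooth functions on $\mathbb R$, and let $\xi_*\in[0,1]$. We assume

$$\mathcal D\quad\equiv\quad\begin{cases}\beta(\xi)=-\xi\ \text{ and }\ \mu'(\xi)=s'(\xi)=0\quad\text{for }|\xi|\ge7,\\ \beta>0\ \text{ on }(-\infty,\xi_*),\qquad\beta<0\ \text{ on }(\xi_*,\infty),\\ \beta F'=\mu-\mu(\xi_*),\qquad F(0)=0,\qquad\|F'\|_{\mathcal C^m}<\infty\ \text{ for all }m.\end{cases}$$

We complete (5) with

$$d\xi=\beta(\xi)\,dt,\qquad dy=(\mu(\xi)-y)\,dt+s(\xi)\,dW .$$

The diffusion to which the scheme is applied is

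$$X=(w,\zeta,y)\in\mathbb R^6,\qquad\zeta=\xi-h(w).$$

We regard $\xi=\zeta+h(w)$ as a function on the state space. The scheme does not commute with this change of variables, and this is how the error of the oscillator reaches $\xi$. We take

$$x_0=((1,1),-4,0),\qquad g=y,\qquad f=F(\xi)-y .$$

**Lemma 4.2.** *Under $\mathcal D$, these data form a problem, with $\nu(g)=\mu(\xi_*)$ and $|\sigma^T\nabla f|=|s(\xi)|$. A family of such problems is bounded if $\beta'$, $\mu$, $s$ and $F'$ are bounded in every $\mathcal C^m$.*

*Proof.* From any starting point, $w$ approaches $\mathscr C$ and $\xi\to\xi_*$ almost surely. So every invariant distribution is carried by $\mathscr C\times\{\xi_*\}\times\mathbb R$. On this set the process is the product of a rotation and of an Ornstein-Uhlenbeck process, which forgets its initial value. Hence $\nu$ exists and is unique, and its last marginal is Gaussian with mean $\mu(\xi_*)$. Also,

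$$Af=\beta F'-\mu+y=g-\mu(\xi_*).$$

Since $\chi$ vanishes on $U$, the operator $L^1$ annihilates every $A^ih$ and every function of $\xi$. In particular, $\sigma^T\nabla f=L^1f=-s(\xi)$.

The first line of $\mathcal H$ and the boundedness of $\sigma$ are clear. The drift is $((\mathrm i-1)w_1,(2\mathrm i-1)w_2,-\zeta,-y)$ plus a bounded function, which gives the mean reversion. Each $L^{\mathbf j}\mathrm{id}$ is also linear plus bounded. This follows from $A\pi=\mathrm i\pi$ and $A\pi^2=2\mathrm i\pi^2$ in $U$, from the compact support of $h$, and from the first line of $\mathcal D$. All these bounds are uniform under the stated condition. ∎

### 4.3 Recursive control of the slow coordinate

Words containing the letter $1$ contribute nothing to the update of $\zeta$. Thus $\overline\zeta=T_\gamma\xi-T_\gamma h$, that is,

$$\overline\xi=T_\gamma\xi+h(\overline w)-T_\gamma h(w). \tag{7}$$

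**Lemma 4.3.** *One can reduce $\gamma_*$, depending only on $q$, $\delta$ and a bound on $\|\beta'\|_{\mathcal C^q}$, so that $\gamma_*\le1/4$ and the following holds for every trajectory issued from $x_0$ with steps $\gamma_1,\dots,\gamma_m\le\gamma_*$.*

**A.** *The coordinates $(w,\xi)$ are deterministic functions of the steps and do not depend on $\mu$ or $s$. They remain in $U_a\times(-\infty,\xi_*]$, and each step satisfies*

$$\overline\xi\le\xi+(1+\delta)\gamma\beta(\xi)-(1-\delta)\gamma^{q+1}. \tag{8}$$

**B.** *Let $-4\le u<v\le\xi_*$ and $\epsilon>0$. If $\beta\le\epsilon$ on $[u,\xi_*]$ and $\gamma_*\epsilon\le v-u$, then*

$$\sum_{k=1}^m\gamma_k\mathbf 1_{\{\xi_{k-1}>v\}}\le18\,m\,\epsilon^{1/q}. \tag{9}$$

*Proof.* **A.** We have $A^i\xi=\beta\cdot(A^{i-1}\xi)'$, and the last factor is bounded for $i\le q$. Hence $T_\gamma\xi=\xi+\gamma\beta(\xi)(1+O(\gamma))$. Choose $\gamma_*$ so that this $O(\gamma)$ is at most $\delta$, and so that $2\gamma_*\|\beta'\|_\infty\le1$.

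Then (7) and Lemma 4.1 give (8) on $U_a\times(-\infty,\xi_*]$. The map $\xi\mapsto\xi+(1+\delta)\gamma\beta(\xi)$ is nondecreasing and fixes $\xi_*$, so $\overline\xi\le\xi_*$. Point A follows by induction.

**B.** The map $\xi\mapsto\xi+2\gamma\beta(\xi)$ is also nondecreasing. With $G_k=(\xi_k-u)_+$, inequality (8) therefore gives

$$G_k\le\big(G_{k-1}+2\epsilon\gamma_k-\tfrac12\gamma_k^{q+1}\big)_+ .$$

Call a step short if $\gamma_k^q\le6\epsilon$, and long otherwise. A short step increases $G$ by at most $2\epsilon\gamma_k$. A long step gives

$$G_k\le(G_{k-1}-\epsilon\gamma_k)_+\le G_{k-1}-\epsilon\gamma_k\mathbf 1_{\{\xi_{k-1}>v\}}.$$

Since $G_0=0\le G_m$, we obtain

$$\sum_{\rm long}\gamma_k\mathbf 1_{\{\xi_{k-1}>v\}}\le2\sum_{\rm short}\gamma_k .$$

The sum in (9) is thus at most $3\sum_{\rm short}\gamma_k\le3m(6\epsilon)^{1/q}$. ∎

**Remark 4.1.** It is enough to prove the lower bounds for steps at most $\gamma_*$. To see this, replace $(b,\sigma,f)$ by $(\lambda b,\sqrt\lambda\,\sigma,f/\lambda)$, with $\lambda=\gamma_*/\overline\gamma$. This preserves $g$, $\nu$ and the boundedness of a family. A step $\gamma$ for the new problem is a step $\lambda\gamma$ for the old one, and $(M,\Sigma)$ becomes $(\lambda^qM,\Sigma/\sqrt\lambda)$. The constant $\mathfrak c(z)$ is unchanged. In Section 5, $\gamma_*$ does not depend on $(M,\Sigma)$, so all values of these two parameters are reached.

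### 4.4 Information control

For $l\ge1$,

$$A^ly=(-1)^ly+\sum_{i<l}(-1)^{l-1-i}A^i\mu .$$

Moreover, $A^iL^1A^ly=(-1)^lA^is$, and words containing the letter $1$ at least twice annihilate $y$. The word made of $i$ zeros, a one and $l$ zeros has iterated integral $\int_0^\gamma\frac{t^i(\gamma-t)^l}{i!\,l!}dW_t$. The same kernel has Lebesgue integral $\gamma^{i+l+1}/(i+l+1)!$. Substituting in (2) gives

$$\overline y=\sum_{l=0}^q\frac{(-\gamma)^l}{l!}\,y+\int_0^\gamma\mathcal K_t\mu(\xi)\,dt+\int_0^\gamma\mathcal K_ts(\xi)\,dW_t,\qquad\mathcal K_t=\sum_{i+l<q}(-1)^l\frac{t^i(\gamma-t)^l}{i!\,l!}A^i. \tag{10}$$

For Talay's scheme, (10) holds with $\mathcal K_t=\mathrm{Id}+\frac\gamma2(A-\mathrm{Id})$.

**Lemma 4.4.** *Fix $\beta$, take $s\equiv\Sigma$, and let $\mu=\mu_0+\theta\psi$, where $\mu_0$ and $\psi$ are fixed functions. There is a constant $C_q$ with the following property. Suppose that every run of a procedure, with steps at most $\gamma_*$, satisfies*

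$$\frac1{\Sigma^2}\sum_{\rm steps}\gamma\Big(|\psi(\xi)|+C_q\sum_{1\le i<q}|A^i\psi(\xi)|\Big)^2\le\mathcal I, \tag{11}$$

*where $\mathcal I$ is deterministic and $\xi$ is the position before the step. Then the laws $\mathbb P_\theta$ of the output satisfy*

$$\mathrm d_{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le2\Phi\big(|\theta-\theta'|\sqrt{\mathcal I}/2\big)-1. \tag{12}$$

*Proof.* The coordinates $(w,\zeta)$ are determined by the steps, in the same way for all $\theta$. Put $k_t=\mathcal K_t1$, so that $k_t\ge3/4$. By (10), observing stage $j$ amounts to observing $Z_j=\theta a_j+N_j$. Here $N_j$ is standard normal and independent of the past, and

$$a_j=\frac{\int_0^\gamma\mathcal K_t\psi(\xi)\,dt}{\Sigma\,\big(\int_0^\gamma k_t^2dt\big)^{1/2}}$$

is a function of the past which does not involve $\theta$. We have $|\mathcal K_t\psi-k_t\psi|\le C\sum_{1\le i<q}|A^i\psi|$. The Cauchy-Schwarz inequality and (11) then give $\sum_ja_j^2\le\mathcal I$.

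Add one last observation of the same form, chosen so that $\sum_ja_j^2=\mathcal I$. With $S=\sum_ja_jZ_j$, the likelihood ratio of the enlarged experiment with respect to $\theta=0$ is $\exp(\theta S-\theta^2\mathcal I/2)$. It has mean one for every real $\theta$, so $S$ is centered Gaussian with variance $\mathcal I$ when $\theta=0$.

The total variation distance in the enlarged experiment is therefore that between two normal laws of variance one and means $\theta\sqrt{\mathcal I}$ and $\theta'\sqrt{\mathcal I}$. Passing to the output can only decrease it. ∎

## 5 Application - The least favorable diffusions

### 5.1 A smooth passage from speed $1$ to speed $\epsilon$

We need $\beta$ to be of order $\epsilon$ on an interval and of order one far from it. The Poisson equation involves $\epsilon/\beta$, so both $\beta$ and $\epsilon/\beta$ must be smooth uniformly in $\epsilon$.

**Lemma 5.1.** *There are smooth functions $B_\epsilon:\mathbb R\to[\epsilon,1]$, $0<\epsilon\le1$, such that $B_\epsilon=1$ on $(-\infty,-1]$, $B_\epsilon=\epsilon$ on $[1,\infty)$, and*

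$$\epsilon/B_\epsilon(t)=B_\epsilon(-t),\qquad\sup_\epsilon\|B_\epsilon\|_{\mathcal C^m}<\infty\quad\text{for every }m.$$

*Proof.* Let $\varphi_\epsilon=\sqrt\epsilon+(1-\sqrt\epsilon)\varphi$ and $B_\epsilon(t)=\sqrt\epsilon\,\varphi_\epsilon(-t)/\varphi_\epsilon(t)$. Only the bounds on derivatives need a proof.

For $t\le0$, we have $B_\epsilon(t)=\varphi_\epsilon(-t)$, and the bounds are clear. For $t\ge0$, we have $B_\epsilon=\epsilon/\varphi_\epsilon$. Its $m$-th derivative is a linear combination of terms

$$\frac\epsilon{\varphi_\epsilon}\prod_{i=1}^l\frac{\varphi_\epsilon^{(m_i)}}{\varphi_\epsilon},\qquad l\le m,\quad m_i\ge1.$$

Since $\varphi(t)=e^{-1/t}$ for small $t>0$, each derivative of $\varphi$ is bounded by a constant times $\varphi^{1-1/m}$. As $\varphi_\epsilon\ge\max(\varphi,\sqrt\epsilon)$, each term is at most $C\epsilon\varphi_\epsilon^{-2}\le C$. ∎

We also fix a smooth function $\Lambda\ge1$, equal to $1$ on $[-6,6]$ and to $|\xi|$ for $|\xi|\ge7$.

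### 5.2 Proof of Theorem 2.1 point B

**Step 1. The family.** Let $\psi=2\varphi$, and let $\xi_*\in(0,1)$ solve $\psi(\xi_*)=1$. For $0<\epsilon\le\overline\epsilon$, with $\overline\epsilon$ small, and for $\theta=\pm(1-\delta)M\epsilon$, set

$$\beta=(1-\psi)\,\Lambda\,B_\epsilon(5-|\xi|),\qquad\mu=\theta\psi,\qquad F'=-\frac\theta\epsilon\,\frac{B_\epsilon(|\xi|-5)}{\Lambda}, \tag{13}$$

and $s\equiv\Sigma$. Then $\beta F'=\theta(\psi-1)$, so $\mathcal D$ holds. By Lemmas 5.1 and 4.2, these problems form a bounded family, with $\nu(g)=\theta$ and $|\sigma^T\nabla f|\equiv\Sigma$. On $[-4,4]$, we have $\beta=\epsilon(1-\psi)$.

**Step 2. The bound on $\mathfrak M_qf$.** By (2), $Q_\gamma y=T_\gamma y$, so $\mathfrak M_qy=0$. For $w\in U$, formulas (6) and (7) give

$$\overline\xi=T_\gamma\xi-\gamma^{q+1}\mathfrak M_qh(w)+O(\gamma^{q+2}).$$

For $w\notin U$, the function $h$ vanishes near $w$. Then $\overline\xi-T_\gamma\xi$ is bounded, and it vanishes outside an event whose probability is smaller than any power of $\gamma$. In both cases, expanding $F(T_\gamma\xi)$ as in (6) yields

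$$\mathfrak M_qf=F'\,\mathfrak M_qh+\frac{F'A^{q+1}\xi-A^{q+1}F}{(q+1)!}=F'\,\mathfrak M_qh+\theta\,\frac{(\psi-1)(A^q\xi)'-A^q\psi}{(q+1)!}.$$

Hence $\|\mathfrak M_qf\|_\infty\le(1-\delta)M+C|\theta|\le M$ if $\overline\epsilon$ is small. Thus $\mathcal B(M,\Sigma)$ holds.

**Step 3. A sharp occupation bound.** Put

$$M_\delta=\frac{(1-\delta)^2}{1+\delta}M,\qquad p_\gamma=\Big(1-\frac{M_\delta\gamma^q}{|\theta|}\Big)_+,\qquad G(\xi)=2\int_{-\infty}^\xi\psi .$$

We claim that each step satisfies

$$G(\overline\xi)-G(\xi)\le(1+\delta)\,\epsilon\gamma\,\big(p_\gamma^2-\psi(\xi)^2\big). \tag{14}$$

If $\xi\le-4$, then (8) and the monotonicity used in Lemma 4.3 give $\overline\xi\le-4+2\gamma\epsilon<0$. Both $\psi(\xi)$ and the left side of (14) vanish, so (14) holds.

If $\xi\in[-4,\xi_*]$, put $\eta=(1+\delta)\epsilon\gamma$ and write $\psi$ for $\psi(\xi)$. Inequality (8) gives $\overline\xi\le\xi+\eta(p_\gamma-\psi)$. The function $G$ is nondecreasing, and $\eta\|\psi'\|_\infty\le1$ if $\overline\epsilon$ is small. Therefore

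$$G(\overline\xi)-G(\xi)\le2\eta\psi(p_\gamma-\psi)+\eta(p_\gamma-\psi)^2=\eta(p_\gamma^2-\psi^2),$$

which proves (14).

We have $G\ge0$ and $G(-4)=0$. Summing (14) along each trajectory, and then over the trajectories, gives

$$\sum_{\rm steps}\gamma\,\psi(\xi)^2\le n\sup_{\gamma>0}\gamma p_\gamma^2 \tag{15}$$

for every run of every procedure with $n$ steps.

**Step 4. Conclusion.** We may assume $t>0$. Choose $\delta$ so small that

$$t<\min_{c>0}\big(M_\delta c^q+z_\alpha\Sigma/\sqrt c\big),\qquad\text{that is,}\qquad\max_{c>0}\,c\,(t-M_\delta c^q)_+^2<z_\alpha^2\Sigma^2 .$$

For large $n$, consider the two problems with $\theta=\pm tr_n$. They have the same $\beta$.

For $1\le i<q$, we have $|A^i\psi|\le C\epsilon\mathbf 1_{\{\xi>0\}}$. By (15), and by (9) with $u=-4$ and $v=0$, condition (11) holds with

$$\mathcal I=\Sigma^{-2}\Big(n\sup_{\gamma>0}\gamma p_\gamma^2+Cn\epsilon^{1+1/q}\Big).$$

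Substituting $\gamma=cn^{-1/(2q+1)}$ and using $nr_n^{2+1/q}=1$, we find

$$\theta^2\mathcal I=\Sigma^{-2}\max_{c>0}\,c\,(t-M_\delta c^q)_+^2+O(r_n)<z_\alpha^2$$

for large $n$. By (12), the two laws of the output are at total variation distance less than $1-2\alpha$.

On the other hand, accuracy $tr_n$ would require the event $\{\hat\nu\le0\}$ to have probability at most $\alpha$ when $\theta=tr_n$, and at least $1-\alpha$ when $\theta=-tr_n$. This is impossible, so $e_n(\mathcal F,\alpha)\ge tr_n$. Remark 4.1 removes the restriction to steps at most $\gamma_*$. ∎

### 5.3 Proof of Theorem 2.1 point C

Take $\delta=1/2$ and use (13) with $\theta=\pm\epsilon$, but now with $s=\psi$. The family is bounded and $\nu(g)=\theta$. Formula (10) becomes

$$\overline y=\sum_{l=0}^q\frac{(-\gamma)^l}{l!}\,y+\int_0^\gamma\mathcal K_t\psi(\xi)\,(dW_t+\theta\,dt),$$

and $\mathcal K_t\psi(\xi)=0$ for $\xi\le0$.

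Consider a coupled procedure with Brownian motions $W^{(1)},W^{(2)},\dots$ Its grids are deterministic, so all the coordinates $(w,\xi)$ are deterministic and the same for both signs of $\theta$. Let $S_i$ be the union of the grid intervals which belong to a trajectory driven by $W^{(i)}$ and at whose beginning this trajectory has $\xi>0$. By (9),

$$\sum_i|S_i|\le\mathcal I:=18\,n\,\epsilon^{1/q}.$$

The output is a function of the increments of the processes $W^{(i)}_t+\theta t$ within the sets $S_i$, and this function is the same for both signs. By the Cameron-Martin formula, (12) holds with this $\mathcal I$.

For $\epsilon=tr_n$, we have $\theta^2\mathcal I=18\,t^{2+1/q}$, which is less than $z_\alpha^2$ for small $t>0$. The end of Step 4 above gives $e_n^{\rm c}(\mathcal F,\alpha)\ge tr_n$ for large $n$. ∎

### 5.4 Proof of Theorem 2.2 point B

We take $\delta=1/2$ and place infinitely many slow regions in a single diffusion.

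**Step 1. The drift $\beta$.** Let $\lambda_j=2^{-j^2}$. Choose increasing integers $n_j$ such that

$$\epsilon_j:=r_{n_j}\le\lambda_j,\qquad\tau_{n_j}\le\lambda_j/j^3\qquad(j\ge1),$$

and put $\epsilon_0=1$. The affine map $t_j(\xi)=2^{j+3}\xi+14$ sends $J_j=[-2^{1-j},-2^{-j}]$ onto $[-2,6]$. Define

$$\beta=\Lambda\ \text{ on }(-\infty,-1],\qquad\beta=\epsilon_{j-1}B_{\epsilon_j/\epsilon_{j-1}}(t_j)\ \text{ on }J_j,\qquad\beta=-\varphi\Lambda\ \text{ on }[0,\infty).$$

Adjacent pieces equal the same constant near each point $-2^{-j}$, $j\ge0$. On $J_j$, the $m$-th derivative is at most $C_m\epsilon_{j-1}2^{jm}$ in absolute value, which tends to $0$. Hence $\beta$ is smooth and flat at its only zero $\xi_*=0$. Moreover, $\beta=\epsilon_j$ where $1\le t_j\le6$, and $\beta\le\epsilon_j$ where $t_j\ge1$.

**Step 2. The family.** Let $\psi_j=\varphi(t_j-3)$. Let $F_j'=\epsilon_j(\psi_j-1)/\beta$, understood to be $0$ where $t_j\ge4$. On $J_i$ with $i\le j$, Lemma 5.1 gives

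$$\frac{\epsilon_j}\beta=\frac{\epsilon_j}{\epsilon_i}\,B_{\epsilon_i/\epsilon_{i-1}}(-t_i).$$

It follows that $\|F_j'\|_{\mathcal C^m}+\|\psi_j\|_{\mathcal C^m}\le C_m2^{jm}$. For $\omega=(\omega_j)_{j\ge1}$ with $|\omega_j|\le1$, set

$$\mu=\sum_j\omega_j\lambda_j\epsilon_j\psi_j,\qquad F'=\sum_j\omega_j\lambda_jF_j',\qquad s\equiv1 .$$

Both series converge in every $\mathcal C^m$, uniformly in $\omega$, and $\beta F'=\mu-\mu(0)$. By Lemma 4.2, we obtain a bounded family, with

$$\nu_\omega(g)=\sum_j\omega_j\lambda_j\epsilon_j .$$

**Step 3. The information on $\omega_j$.** Fix $j$ and all the $\omega_i$ with $i\ne j$. We have

$$A^i\psi_j=(2^{j+3}\epsilon_j)^i\varphi^{(i)}(t_j-3).$$

This is bounded uniformly in $j$ for $0\le i<q$, and it vanishes where $t_j\le3$.

Apply (9) with $u=t_j^{-1}(1)$, $v=t_j^{-1}(3)$ and $\epsilon=\epsilon_j$. This is allowed because $v-u=2^{-j-2}\ge\gamma_*\epsilon_j$. For any procedure with $n_j$ steps, condition (11) then holds with $\psi=\psi_j$ and

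$$\mathcal I=Cn_j\epsilon_j^{1/q}=C\epsilon_j^{-2}.$$

We use (12) with $\theta=\omega_j\lambda_j\epsilon_j$ and $\theta'=0$. It shows that replacing $\omega_j$ by $0$ changes the law of $\hat\nu_{n_j}$ by at most $C\lambda_j$ in total variation.

**Step 4. Conclusion.** Let the $\omega_j$ be independent and uniform on $[-1,1]$, and put

$$p_j(\omega)=\mathbb P_\omega\big(|\hat\nu_{n_j}-\nu_\omega(g)|\le\lambda_j\epsilon_j/j^2\big).$$

By Step 3, at a cost $C\lambda_j$ we may replace the law of the output by one which does not depend on $\omega_j$. Given the output and the other coordinates, the inequality in $p_j$ confines $\omega_j$ to an interval of length $2/j^2$. The mean of $p_j$ is therefore at most $C\lambda_j+j^{-2}$.

These bounds are summable, so $p_j(\omega)\to0$ for almost every $\omega$. Since $\lambda_j\epsilon_j/j^2\ge j\,\tau_{n_j}r_{n_j}$, any such $\omega$ gives the required problem. Remark 4.1 completes the proof. ∎

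## References

[1] A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning* 30, 1998.

[2] T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica* 86, 2018.

[3] R. N. Bhattacharya. On the functional central limit theorem and the law of the iterated logarithm for Markov processes. *Z. Wahrsch. Verw. Gebiete* 60, 1982.

[4] D. L. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.

[5] S. N. Ethier and T. G. Kurtz. *Markov Processes: Characterization and Convergence.* Wiley, 1986.

[6] M. B. Giles, M. B. Majka, L. Szpruch, S. Vollmer and K. Zygalakis. Multilevel Monte Carlo methods for the approximation of invariant measures of stochastic differential equations. arXiv:1605.01384.

[7] E. Hairer, C. Lubich and G. Wanner. *Geometric Numerical Integration.* Second edition, Springer, 2006.

[8] M. Hairer, M. Hutzenthaler and A. Jentzen. Loss of regularity for Kolmogorov equations. *Ann. Probab.* 43, 2015.

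[9] A. Jentzen, T. Müller-Gronbach and L. Yaroslavtseva. On stochastic differential equations with arbitrary slow convergence rates for strong approximation. *Commun. Math. Sci.* 14, 2016.

[10] P. E. Kloeden and E. Platen. *Numerical Solution of Stochastic Differential Equations.* Springer, 1992.

[11] H. Lam, X. Zhang and X. Zhang. Enhanced balancing of bias-variance tradeoff in stochastic estimation: a minimax perspective. arXiv:1902.04673.

[12] D. Lamberton and G. Pagès. Recursive computation of the invariant distribution of a diffusion. *Bernoulli* 8, 2002.

[13] V. Lemaire, G. Pagès and F. Panloup. Invariant distribution of duplicated diffusions and application to Richardson-Romberg extrapolation. arXiv:1302.1651.

[14] J. C. Mattingly, A. M. Stuart and M. V. Tretyakov. Convergence of numerical time-averaging and stationary measures via Poisson equations. *SIAM J. Numer. Anal.* 48, 2010.

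[15] G. Pagès and F. Panloup. Weighted multilevel Langevin simulation of invariant measures. *Ann. Appl. Probab.* 28, 2018.

[16] G. Pagès and C. Rey. Discretization of the ergodic functional central limit theorem. arXiv:1801.05710.

[17] D. Talay. Second-order discretization schemes of stochastic differential systems for the computation of the invariant law. *Stochastics Stochastics Rep.* 29, 1990.

[18] D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stochastic Anal. Appl.* 8, 1990.
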